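# What Repeated Cubic-Spline Alignment Can Do to a Time Series

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Composite simulations pass time series between models that run on different clocks, often using cubic-spline interpolation at each hand-off. We ask what a chain of such alignments can do to a series that the models themselves leave untouched. No alignment increases the bending energy $\int (f'')^2$, and we show that little else is guaranteed. When the end ticks are fixed and the interior ticks undergo arbitrarily small jitter, we determine exactly which linear maps are round trips. They include every strict contraction of the energy that has positive determinant. For evenly spaced grids on the line with free offsets, a time-invariant filter can be approximated on every finite set of $H^2$ signals if and only if its gain is at most one. This remains true when each grid must be finer than the last. The construction carries over to finite grids that start at time zero, provided that the signal occurs late enough in a long enough horizon. Finally, the worst-case maximum-norm amplification of $r$ alignments between bi-infinite grids of a common spacing has order exactly $r^{1/4}$.

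## 1. INTRODUCTION

Platforms such as Splash build large simulations from existing models that exchange datasets. Each model has its own time step, so a series must be moved onto new ticks as it travels. Haas and Sismanis [10] describe such a time-alignment framework, with arbitrary source ticks and evenly spaced target ticks. When the target is finer than the source they use natural cubic splines, and they show how to compute one such alignment at massive scale.

In a composite model, however, a series may be aligned, handed on, and aligned again. With linear interpolation every output is an average of inputs, so no chain can enlarge the range of the data or turn an increasing series into a decreasing one. Cubic splines offer a different guarantee: an alignment is an orthogonal projection for the bending energy [1]. One might therefore expect a long chain simply to smooth the data. Our question is which transformations such chains actually produce.

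Earlier work addresses parts of this question. Repeated spline interpolation is the basic step of semi-Lagrangian transport schemes, whose $L^2$ stability and convergence have been analyzed in detail [3, 8]. Dupont [7] showed by example that frequent mesh changes can drive a finite element method to the wrong solution. Kuo and Wu [11] characterized the matrices that are products of orthogonal projections, but with the subspaces chosen freely. Physicists have long known that projections onto a slowly moving subspace transport a vector almost without loss, and can return it rotated [2, 5]. Zanardi and Rasetti [13] use curvature to decide when all rotations arise from such transport. We borrow these last two ideas. We know of no earlier description of the maps attainable with spline spaces, where the only controls are the tick positions.

In this paper, we give a complete description for jittered ticks (Section 3). For evenly spaced ticks we determine the time-invariant maps that can be approximated (Section 4). Thus refinement alone can delay a signal, negate it, or delete a chosen frequency band, to any accuracy. We then find how fast amplitudes can grow at a fixed spacing (Section 5). All spline constants are taken to be exact, so none of these effects is due to solver error.

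## 2. BACKGROUND

We first collect the estimates that hold for all chains, and then recall the Fourier description of evenly spaced alignment.

### 2.1 Chains of Alignments

For a grid $t$, let $I_tf$ be the cubic spline that interpolates $f$ at the ticks of $t$. On a finite horizon we use the natural spline, and on the line we use the square-integrable one. A *chain* is a product $C=I_{t^r}\cdots I_{t^1}$. Write
$$\|f\|_E=\|f''\|_2,\qquad \|f\|_H^2=\|f\|_2^2+\|f\|_E^2,$$
and call $\|f\|_E^2$ the *energy*. For the spline whose constants solve the system $Ax=b$ of [10], the energy is $x^{\top}Ax$.

It is classical [1, 12] that $(I_tf)''$ is the $L^2$ projection of $f''$ onto the continuous piecewise linear functions with breakpoints $t$. On a finite horizon these functions are required to vanish at both ends. Hence $e=f-I_tf$ satisfies
$$\|f\|_E^2=\|I_tf\|_E^2+\|e\|_E^2,\qquad \|e\|_2\le (h/\pi)^2\|e\|_E, \tag{1}$$
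where $h$ is the largest gap. The second bound combines Wirtinger's inequality on each cell with $\|e'\|_2^2\le\|e\|_2\|e''\|_2$. Summing along a chain with largest gaps $h_1,\dots,h_r$ and applying Cauchy–Schwarz gives
$$\|Cf-f\|_2\le \pi^{-2}\Big(\sum_j h_j^4\Big)^{1/2}\|f\|_E,\qquad \|Cf-f\|_E^2\le r\big(\|f\|_E^2-\|Cf\|_E^2\big). \tag{2}$$

### 2.2 Evenly Spaced Interpolation

Let $H$ be the real space $H^2(\mathbb R)$, and let $I_{a,h}$ denote interpolation on $a+h\mathbb Z$. By (1), its norm on $H$ is at most 2 when $h\le1$. It is strongly continuous in $(a,h)$, being conjugate to $I_{0,1}$ by a translation and a dilation. For $f\in H^4(\mathbb R)$ we have $\|e\|_E^2=\int ef^{(4)}$, so (1) gives
$$\|f-I_{a,h}f\|_H\le h^2\|f^{(4)}\|_2\qquad(h\le1). \tag{3}$$

We write $M[G]$ for multiplication of $\hat f(\xi)=\int f(x)e^{-i\xi x}dx$ by a bounded measurable function $G$. This operator is a *filter* if $G(-\xi)=\overline{G(\xi)}$, and $|G|$ is its *gain*. Set
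$$L(\theta)=\frac{3}{2+\cos\theta}\Big(\frac{\sin(\theta/2)}{\theta/2}\Big)^4,\qquad p_l(\theta)=L(\theta+2\pi l)\quad(l\in\mathbb Z).$$
The $p_l$ are nonnegative and sum to 1. Both $p_l$ and $p_l'$ are $O((1+|l|)^{-4})$, locally uniformly in $\theta$. The bounded spline through the values $e^{i\theta j}$, $j\in\mathbb Z$, is $\sum_lp_l(\theta)e^{i(\theta+2\pi l)x}$; see [12]. Equivalently,
$$\widehat{I_{a,h}f}(\xi)=L(h\xi)\sum_l e^{2\pi ila/h}\,\hat f(\xi+2\pi l/h). \tag{4}$$

Evaluating that spline at $j+\delta$ shows how a shift of the grid acts:
$$I_{a+\delta h,h}\,I_{a,h}=M[g_\delta(h\xi)]\,I_{a,h},\qquad g_\delta(\theta)=\sum_lp_l(\theta)e^{2\pi il\delta}. \tag{5}$$
Note that $|g_\delta|\le1$. The usual equations $v_{j-1}+4v_j+v_{j+1}=3(d_{j+1}-d_{j-1})$ for the slopes $v_j$ of the spline through data $d_j$ give
$$\omega(\theta):=\sum_l(\theta+2\pi l)\,p_l(\theta)=\frac{3\sin\theta}{2+\cos\theta}.$$
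Put $\beta(\theta)=\theta-\omega(\theta)$. Then
$$g_\delta(\theta)=1-i\delta\beta(\theta)+O(\delta^2),\qquad \beta'(\theta)=\Big(\frac{1-\cos\theta}{2+\cos\theta}\Big)^2. \tag{6}$$

## 3. ROUND TRIPS THROUGH JITTERED TICKS

### 3.1 Formulation

Fix source ticks $0=s_0<\dots<s_m=T$ with $m\ge2$, and fix $\kappa>0$ smaller than half the least gap. A *jittered grid* $t$ has $t_0=0$, $t_m=T$, and $|t_i-s_i|<\kappa$ for $0<i<m$. A *round trip* starts with data on $s$, passes through finitely many jittered grids, and ends on $s$.

A round trip preserves the two end values and reproduces linear functions. After subtracting a linear function, we may therefore regard it as a map of the space $V=\mathbb R^{m-1}$ of interior values. We give $V$ the energy inner product of the interpolating splines. For $J\subseteq\{1,\dots,m-1\}$, let $V_J$ comprise the vectors supported in $J$.

**THEOREM 3.1.** *A linear map $R\ne\mathrm{Id}$ of $V$ is a round trip if and only if there is a nonempty $J$ such that*

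1. *$R$ is the identity on $V_J^\perp$, and*
2. *$R$ maps $V_J$ into itself, with norm less than 1 and positive determinant there.*

Thus the set of round trips does not depend on $\kappa$. Its closure consists of all contractions with nonnegative determinant.

For example, let $m\ge3$, and let $d,d'$ be two series with the same end values, such that the energy of $d'$ is positive and less than that of $d$. A rotation followed by a scalar contraction sends one to the other. Hence some round trip turns $d$ *exactly* into $d'$, however small the jitter.

The rest of this section proves the theorem.

### 3.2 Necessity

Let $\mathcal E$ be the space of $H^2(0,T)$ functions that vanish at both ends, with the energy inner product. Evaluation at $x$ is represented by the function $K_x\in\mathcal E$ with
$$K_x''=-k(x,\cdot),\qquad k(x,y)=\min(x,y)\big(T-\max(x,y)\big)/T.$$
The $K_x$ for distinct interior $x$ are linearly independent. The alignment $I_t$ is the orthogonal projection onto $S_t=\operatorname{span}\{K_{t_i}\}$. Writing $K(t',t)=[\langle K_{t'_i},K_{t_j}\rangle]$, we see that alignment from $t$ to $t'$ multiplies the data by $K(t',t)K(t,t)^{-1}$.

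For increasing sequences in $(0,T)$ we have $\det[k(x_i,y_j)]\ge0$. The inequality is strict when $\max(x_i,y_i)<\min(x_{i+1},y_{i+1})$ for all $i$; see [9]. By the Cauchy–Binet formula,
$$\det K(t',t)=\int_{y_1<\dots<y_{m-1}}\det[k(t'_i,y_j)]\,\det[k(t_i,y_j)]\,dy>0,$$
since the integrand is positive near $y=s$. Every round trip therefore has positive determinant.

Given a round trip $R$, let $J$ index the ticks that move at least once. If $J$ is empty, then $R=\mathrm{Id}$. Otherwise, the splines $K_{s_i}$ with $i\notin J$ span $V_J^\perp$, and every projection in the chain fixes them. The values at unmoved ticks never change, so $V_J$ is invariant.

Suppose that $f=\sum c_iK_{s_i}$ belongs to $V_J$ and loses no energy. By (1), it lies in $S_t$ for every grid $t$ of the chain. For each $j\in J$, one of these grids omits $s_j$, so $c_j=0$. Hence $f\in V_J^\perp$ and $f=0$. The norm of $R$ on $V_J$ is thus less than 1.

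### 3.3 Rotations by Slow Motion

For sufficiency, fix a nonempty $J$ and move only the ticks in $J$. Condition 1 then holds automatically, and we need only consider data $d\in\mathbb R^J$, extended by zeros. Let $U$ be the open box of allowed tick positions.

For $t\in U$, the interpolant is $f=\sum_lc_lK_{t_l}$ with $c=K(t,t)^{-1}d$. Let $Q(t)$ be the $J\times J$ block of $K(t,t)^{-1}$. Then the energy is $d^\top Qd$, and $(c_i)_{i\in J}=Qd$.

Moving $t_i$ by $\epsilon$ and realigning changes only $d_i$, by $\epsilon f'(t_i)+O(\epsilon^2)$. Up to this second-order error, it is an Euler step for the smooth vector field
$$X_i=\frac{\partial}{\partial t_i}+f'(t_i)\frac{\partial}{\partial d_i}\qquad(i\in J).$$

The map $x\mapsto K_x$ is continuously differentiable in $\mathcal E$, and its derivative $\dot K_x$ represents the slope at $x$. Hence $X_if\in c_i\dot K_{t_i}+S_t$. Applying $X_i$ to the identities $d_l=\langle f,K_{t_l}\rangle$ shows that $X_if\perp S_t$. Therefore
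$$X_if=c_i\eta_i,\qquad \eta_i=(\mathrm{Id}-I_t)\dot K_{t_i}.$$
In particular, the flow of $X_i$ conserves energy. For $j\ne i$ we obtain $X_i\big(f'(t_j)\big)=c_i\gamma_{ij}$, where $\gamma_{ij}=\langle\eta_i,\eta_j\rangle$. It follows that
$$[X_i,X_j]=\gamma_{ij}\Big(c_i\frac{\partial}{\partial d_j}-c_j\frac{\partial}{\partial d_i}\Big). \tag{7}$$

We claim that no $\gamma_{ij}$ vanishes. The function $\eta_i$ represents the slope at $t_i$ on the space of functions that vanish at all ticks. That space is the orthogonal sum of its $C^1$ piecewise cubics and its functions with double zeros at all ticks. So $\eta_i$ is one of these piecewise cubics. A piecewise cubic with zero values and slopes $v_0,\dots,v_m$ has energy
$$\sum_l\frac{4\,(v_l^2+v_lv_{l+1}+v_{l+1}^2)}{t_{l+1}-t_l}=v^\top Bv,$$
where $B$ is positive definite and tridiagonal, with nonzero off-diagonal entries. Thus $\gamma_{ij}=(B^{-1})_{ij}$. Up to sign, the corresponding cofactor is a product of off-diagonal entries and principal minors of $B$, which proves the claim.

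Now let the $X_i$ act on the columns of a $J\times J$ matrix $F$. They are tangent to
$$\mathcal M=\{(t,F): t\in U,\ F^\top Q(t)F=Q(s),\ \det F>0\},$$
which is diffeomorphic to $U\times SO(|J|)$ and hence connected. The tangent vectors to $\mathcal M$ that fix $t$ are $ZQF$ with $Z$ skew-symmetric. By (7), the bracket $[X_i,X_j]$ is such a vector, with $Z=\gamma_{ij}(e_je_i^\top-e_ie_j^\top)$. So the fields and their brackets span every tangent space.

Under this condition, the Chow–Rashevskii theorem [6] states that any two points of a connected manifold are joined by finitely many segments of integral curves of the fields $\pm X_i$. Join $(s,\mathrm{Id})$ to $(s,O)$, where $O$ is any rotation of $V_J$. Follow this path by $r$ alignments with steps of size $O(1/r)$. The usual error bound for Euler's method shows that the resulting round trip is within $O(1/r)$ of $O$.

This rate is optimal for $O\ne\mathrm{Id}$. If $O$ moves a unit vector by $c>0$ and the error is $\epsilon<\min(c,1)$, then (2) gives $(c-\epsilon)^2\le2r\epsilon$.

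### 3.4 From Approximation to Equality

Fix $j\in J$, let $P$ be the orthogonal projection of $V_J$ onto $V_{\{j\}}$, and set $D(z)=\mathrm{Id}-(1-z)P$. By Section 3.2, moving tick $j$ once and moving it back produces $D(z)$ for some $z\in(0,1)$. The factor $z$ depends continuously on the displacement and tends to 1 as the displacement tends to 0. By repetition, every $D(z)$ with $0<z<1$ is a round trip. By Section 3.3 and the singular value decomposition, every contraction of $V_J$ with positive determinant is then a limit of round trips.

Let $R$ act on $V_J$ with $\|R\|<1$ and $\det R>0$, and put $N=|J|^2$. As $Y$ ranges over any neighborhood of the identity, the maps $Y^{-1}PY$ span all linear maps of $V_J$. Indeed, a linear functional that vanishes on them is a rational function of $Y$. It therefore vanishes on all rank-one idempotents, and so is zero.

Choose $\lambda\in(0,1)$ with $\lambda^N>\|R\|$. Choose $z^0<1$ near 1, and $Y_1,\dots,Y_N$ near the identity such that the $Y_i^{-1}PY_i$ form a basis. Then
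$$A_0=\lambda Y_1,\qquad A_i=\lambda Y_{i+1}Y_i^{-1}D(z^0)^{-1}\ \ (0<i<N),\qquad A_N=\lambda^{-N}RY_N^{-1}D(z^0)^{-1}$$
are contractions with positive determinant. Consider
$$\Psi(z_1,\dots,z_N)=A_ND(z_N)A_{N-1}\cdots A_1D(z_1)A_0.$$
At $(z^0,\dots,z^0)$ we have $\Psi=R$ and $\partial\Psi/\partial z_i=R\,Y_i^{-1}PY_i/z^0$, so the derivative of $\Psi$ is invertible. By the implicit function theorem, the equation $\Psi=R$ still has a solution in $(0,1)^N$ after each $A_i$ is replaced by a sufficiently close round trip. All factors are then round trips, and hence so is $R$. ∎

## 4. CHAINS OF EVENLY SPACED TICKS

### 4.1 The Attainable Filters

An evenly spaced grid has only two parameters. In [10], moreover, interpolation is used to pass from a coarser grid to a finer one. Call a chain of operators $I_{a_j,h_j}$ *refining* if $h_1>h_2>\dots>h_r$.

**THEOREM 4.1.** *For a filter $M[G]$, the following are equivalent.*

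1. *$|G|\le1$ almost everywhere.*
2. *For every finite $\mathcal F\subset H$ and every $\epsilon>0$, some chain $C$ of evenly spaced grids satisfies $\|Cf-M[G]f\|_H<\epsilon$ for all $f\in\mathcal F$.*

*When these conditions hold, the chain can be chosen refining, with all spacings below any prescribed bound.*

Since $\|\cdot\|_H$ controls the maximum norm, the approximation holds for the data values themselves. The freedom to choose offsets can be traded for a long horizon, which yields exactly the target grids of [10].

**COROLLARY 4.2.** *Let $M[G]$ be a filter with $|G|\le1$, let $\mathcal F\subset H$ be finite, and let $\epsilon>0$. If $X$ and $T/X$ are sufficiently large, then there are integers $n_1<\dots<n_r$ with the following property. For each $f\in\mathcal F$, successive natural-spline alignment of $f(\cdot-X)$ to the grids $\{iT/n_j:0\le i\le n_j\}$ yields a function within $\epsilon$ of $(M[G]f)(\cdot-X)$, uniformly on $[0,T]$.*

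The long horizon is needed. By (2), any such chain with first spacing $\Delta=T/n_1$ changes $f$ by at most $\frac18\Delta^{3/2}T^{1/2}\|f\|_E$ in $L^2$.

Our construction has three stages. We first slide grids so as to send different frequencies to different times. We next use grids of slightly different spacings, which agree at some times and disagree at others, to damp the frequencies selectively. We finally slide grids again to set the phases.

### 4.2 Setting the Phase

For $0<\eta\le1$, let $\Phi_\eta$ be the real linear span of the functions $\beta(2^{-j}\eta\xi)$, $j\ge0$.

**LEMMA 4.3.** *For each $\varphi\in\Phi_\eta$ there is an $\eta'>0$ with the following property. For every real $\tau$ and every finite set of signals $f\in H^4$, some chain $W$ with nonincreasing spacings in $[\eta',\eta]$ has norm at most 2 on $H$ and satisfies*
$$\|Wf-M[e^{i\tau\varphi}]f\|_H\le3\eta^2\|f^{(4)}\|_2.$$

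It will matter that $\eta'$ does not depend on $\tau$.

*Proof.* Write $\varphi=\sum_{j=0}^n\alpha_j\beta(h_j\xi)$ with $h_j=2^{-j}\eta$, and take $\eta'=h_n$. For $j=0,\dots,n$ in turn, align to $h_j\mathbb Z$ and then shift the grid $N$ times by $-\tau\alpha_jh_j/N$. By (5), stage $j$ is
$$M\big[g_{-\tau\alpha_j/N}(h_j\xi)^N\big]\,I_{0,h_j}.$$
A stage does not increase $\|\cdot\|_E$, and it increases $\|\cdot\|_2$ by at most $(h_j/\pi)^2\|\cdot\|_E$. Any product of consecutive stages thus has norm at most 2.

Delete the factors $I_{0,h_j}$ one at a time, starting from $j=0$. The multipliers do not increase $\|f^{(4)}\|_2$, so by (3) the total change is at most
$$2\sum_jh_j^2\,\|f^{(4)}\|_2\le\tfrac83\eta^2\|f^{(4)}\|_2.$$
By (6) and dominated convergence, the remaining product of multipliers tends strongly to $M[e^{i\tau\varphi}]$ as $N\to\infty$. ∎

**LEMMA 4.4.** *On any interval $[-\Omega,\Omega]$, every odd real measurable function is a limit in measure of functions $\varphi\in\Phi_\eta$. Every even real measurable function is a limit in measure of derivatives $\varphi'$ with $\varphi\in\Phi_\eta$.*

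*Proof.* Write $\beta(\theta)=\sum b_p\theta^p$ near 0, and let $\Lambda=\{p:b_p\ne0\}$. By (6), $\Lambda$ consists of odd integers $p\ge5$. As $h=2^{-j}\eta\to0$,
$$h^{-p}\Big(\beta(h\xi)-\sum_{q<p}b_qh^q\xi^q\Big)\to b_p\xi^p\quad\text{in }C^1[-\Omega,\Omega].$$
By induction, the $C^1$ closure of $\Phi_\eta$ contains $\xi^p$ for every $p\in\Lambda$.

The poles of the meromorphic function $\beta$ nearest to 0 are $\pm z$ and $\pm\bar z$, where $z=\pi+i\log(2+\sqrt3)$. They are simple, each with residue 3. With $\alpha=\arg z\in(0,\pi/2)$, it follows for odd $p$ that
$$b_p=-12\,|z|^{-p-1}\big(\cos((p+1)\alpha)+o(1)\big).$$
Since $|\cos x|+|\cos(x+2\alpha)|\ge\sin2\alpha>0$, at least one of any two large consecutive odd integers lies in $\Lambda$. Hence $\sum_{p\in\Lambda}1/(p-1)=\infty$.

By Müntz's theorem, the powers $\xi^{p-1}$, $p\in\Lambda$, span a dense subspace of the continuous functions on $[0,\Omega]$ that vanish at 0. The closure of $\Phi_\eta$ therefore contains every odd $C^1$ function whose derivative vanishes at 0. Both assertions follow. ∎

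### 4.3 Setting the Gain

Consecutive grids in the next lemma are out of step by a fraction of a cell that varies linearly with time. On a strongly dispersed signal, this fraction becomes a function of frequency.

**LEMMA 4.5.** *Fix $h\in(0,1]$, an integer $r\ge1$, an odd real $C^1$ function $\varphi$, and an $f\in H$ whose Fourier transform is continuous and compactly supported. Define*
$$\frac1{h_j}=\frac1h+\frac j\tau,\qquad C_\tau=I_{0,h_r}\cdots I_{0,h_0},\qquad \Gamma(\xi)=g_{\varphi'(\xi)}(h\xi).$$
*Then, as $\tau\to\infty$,*
$$\big\|C_\tau M[e^{i\tau\varphi}]f-I_{0,h_r}M[e^{i\tau\varphi}\Gamma^r]f\big\|_H\to0.$$

*Proof.* Put $u=M[e^{i\tau\varphi}]f$. By (4),
$$I_{0,h_j}u=\sum_le^{2\pi ilx/h_j}\,M[p_l(h_j\xi)]u.$$
On $h_{j+1}\mathbb Z$ we have $e^{2\pi ilx/h_j}=e^{-2\pi ilx/\tau}$. Hence $I_{0,h_{j+1}}I_{0,h_j}u=I_{0,h_{j+1}}w$, where
$$\hat w(\xi)=\sum_lp_l(h_j\xi_l)\,e^{i\tau\varphi(\xi_l)}\hat f(\xi_l),\qquad \xi_l=\xi+2\pi l/\tau.$$

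After multiplication by $e^{-i\tau\varphi(\xi)}$, the $l$th term converges uniformly, with bounded support, to $p_l(h\xi)e^{2\pi il\varphi'(\xi)}\hat f(\xi)$. Its contribution to the $H$ norm is $O((1+|l|)^{-2})$, uniformly in $\tau\ge1$. We may thus sum the limits, and $\|w-M[e^{i\tau\varphi}\Gamma]f\|_H\to0$.

The function $M[\Gamma]f$ satisfies the same hypotheses as $f$, and each alignment has norm at most 2. Applying the argument for $j=0,\dots,r-1$ proves the lemma. ∎

As $\theta\to0$, we have $p_l(\theta)/\theta^4\to(2\pi l)^{-4}$ for $l\ne0$, with a summable bound. Hence
$$g_\delta(\theta)=1-\theta^4q(\delta)+o(\theta^4),\qquad q(\delta)=\sum_{l\ne0}\frac{1-\cos2\pi l\delta}{(2\pi l)^4}.$$
On $[0,1]$ this series equals $\delta^2(1-\delta)^2/24$, which increases from 0 to $1/384$ on $[0,\frac12]$. For fixed $\rho>0$ and $r=\lfloor\rho h^{-4}\rfloor$, it follows that
$$\Gamma(\xi)^r\to\exp\big(-\rho\,\xi^4q(\varphi'(\xi))\big)\qquad(h\to0), \tag{8}$$
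pointwise and boundedly.

### 4.4 Assembling the Chain

*Proof of Theorem 4.1.* Chains do not increase energy, so condition 2 implies condition 1.

Conversely, write $G=|G|e^{i\psi}$ with $\psi$ odd. Replacing $|G|$ by $\max(|G|,e^{-\rho\xi^4/384})$ changes $M[G]f$ arbitrarily little when $\rho$ is large. We may therefore fix $\rho$ and assume that
$$|G(\xi)|=\exp\big(-\rho\,\xi^4q(\delta(\xi))\big)$$
for an even measurable function $\delta$.

Our chain will be $W'C_\tau W$, with $W,W'$ from Lemma 4.3 and $r=\lfloor\rho h^{-4}\rfloor$. The spacings of $C_\tau$ satisfy $\sum h_j^4\le\rho+1$. By (2), the norms of $C_\tau$ and of the whole chain are bounded in terms of $\rho$ alone. By density, we may thus assume that each $\hat f$, $f\in\mathcal F$, is continuous and compactly supported.

Make the following choices in order. All errors are measured in $H$, hold for all $f\in\mathcal F$, and have implied constants depending only on $\rho$.

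1. Choose $\eta\le1$, below the prescribed bound, with $\eta^2\|f^{(4)}\|_2<\epsilon$.
2. By Lemma 4.4, choose $\varphi\in\Phi_\eta$ with $M[e^{-\rho\xi^4q(\varphi')}]f=M[|G|]f+O(\epsilon)$. This determines $\eta'$.
3. By (8), choose $h<\eta'$ with $r\ge1$ and $M[\Gamma^r]f=M[|G|]f+O(\epsilon)$.
4. Choose $\tau$ so that the error in Lemma 4.5 is below $\epsilon$, and take $W$ from Lemma 4.3. Using (3), we obtain $C_\tau Wf=M[e^{i\tau\varphi}|G|]f+O(\epsilon)$.
5. By Lemma 4.4, choose $\chi\in\Phi_{h_r}$ close enough in measure to $\psi-\tau\varphi$ that $M[e^{i\chi+i\tau\varphi}|G|]f=M[G]f+O(\epsilon)$. Take $W'$ from Lemma 4.3 for the phase $\chi$ and the signals $M[e^{i\tau\varphi}|G|]f$.

Then $W'C_\tau Wf=M[G]f+O(\epsilon)$, and the spacings are nonincreasing. Finally, strong continuity lets us make them strictly decreasing with an arbitrarily small effect on the original signals. ∎

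*Proof of Corollary 4.2.* Take a refining chain with parameters $(a_j,h_j)$ from the theorem, and let $X\to\infty$ and $T/X\to\infty$. Let $l_j$ be the integer nearest to $(X+a_j)/h_j$, and let $n_j$ be the integer nearest to $Tl_j/(X+a_j)$. Then
$$h_j':=T/n_j\to h_j,\qquad a_j':=l_jh_j'-X=a_j+O(X/T).$$
In particular, the $n_j$ are eventually increasing. After translation by $-X$, the $j$th grid is the part of $a_j'+h_j'\mathbb Z$ that lies in $D=[-X,T-X]$. Let $N_j$ denote natural interpolation on it.

For $u\in H$, put $v=I_{a_j',h_j'}u$. Then $N_ju=N_jv$, and $v\to I_{a_j,h_j}u$ in $H$. The function $(N_jv)''$ is the best approximation to $v''$ on $D$ among piecewise linear functions vanishing at the ends. Setting the two end values of $v''$ to zero bounds the error by a constant times the $L^2$ norm of $v''$ on the end cells. That norm tends to zero, because $v''$ converges in $L^2(\mathbb R)$ and the cells recede to infinity.

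By (1), $N_ju-I_{a_j,h_j}u\to0$ in $H^2(D)$. The $N_j$ are uniformly bounded, so induction along the chain and the Sobolev inequality complete the proof. ∎

### 4.5 A Restriction Beyond Energy

Unlike jittered grids, evenly spaced grids cannot approximate every rotation. Let $u,v\in H$ have unit energy and disjoint spectra, and put $f_\pm=(u\pm v)/\sqrt2$. Both $|\hat f_+|$ and $|\hat f_-|$ equal $\hat w$ for a single $w\in H$ of unit energy.

Given a chain $C$, let $C^0$ be the same chain with all offsets set to zero. Since $L\ge0$, formula (4) and induction give $|\widehat{Cf_\pm}|\le\widehat{C^0w}$. If $Cf_+$ were close to $u$ and $Cf_-$ were close to $-v$, then $C^0w$ would have energy at least nearly 2. Its energy is at most 1, so this rotation cannot be approximated.

## 5. GROWTH AT A FIXED SPACING

### 5.1 An Example

The effects above already appear in a simple chain. The spline through $d_j=(-1)^j$ equals $1-6x^2+4x^3$ on $[0,1]$. Shift the integer grid $r$ times by $1/r$. The grid returns to itself, and the data come back multiplied by
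$$-\big(1-6r^{-2}+4r^{-3}\big)^r.$$
For $r=600$ this factor is about $-0.99$. The series has been negated almost without loss.

### 5.2 Worst-Case Amplification

Let $\mathcal A_r$ be the supremum of the $\ell^\infty$ operator norms of $r$ successive alignments between translates of $\mathbb Z$. The corresponding $\ell^2$ norms are at most 1, by (5).

**THEOREM 5.1.** *There are absolute constants $c,C>0$ such that $c\,r^{1/4}\le\mathcal A_r\le C\,r^{1/4}$ for all $r\ge1$.*

The proof uses the standard Fourier technique for maximum-norm estimates of difference schemes [4]. What must be added is uniformity over all sequences of shifts.

*Proof.* Integer shifts only relabel the data, so let the shifts satisfy $|\delta_j|\le\frac12$. The norm in question is $\sum_n|\mu_n|$, where the $\mu_n$ are the Fourier coefficients of the $2\pi$-periodic function
$$\mu(\theta)=\prod_je^{i\delta_j\theta}g_{\delta_j}(\theta).$$

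For $|\theta|\le\pi$ we have $p_0\ge c$ and $p_1\ge c\theta^4$, and $|p_l'|\le C|\theta|^3l^{-4}$ for $l\neq0$. Hence
$$1-|g_\delta|^2\ge2p_0p_1(1-\cos2\pi\delta)\ge c\,\delta^2\theta^4,\qquad |g_\delta'|=\Big|\sum_{l\ne0}p_l'\,(e^{2\pi il\delta}-1)\Big|\le C|\delta||\theta|^3.$$
With $S=\sum\delta_j^2$, we have $\sum|\delta_j|\le\sqrt{rS}$, and so
$$\Big|\frac{d}{d\theta}\prod_jg_{\delta_j}\Big|\le C\sqrt{rS}\,|\theta|^3e^{-cS\theta^4}\le C\sqrt r.$$
After removing the integer part of $\sum\delta_j$ by another relabeling, we have $|\mu|\le1$ and $|\mu'|\le C\sqrt r$. Split the sum at $|n|=N$ and apply Cauchy–Schwarz and Parseval:
$$\sum_n|\mu_n|\le CN^{1/2}+CN^{-1/2}\sqrt r.$$
Taking $N=\lceil\sqrt r\,\rceil$ proves the upper bound.

For the lower bound we may assume that $r$ is large, since $\mathcal A_r\ge1$. Put $N=\lfloor\sqrt r\rfloor$, take $N^2$ shifts equal to $1/N$, and let the others be zero. With $e(x)=e^{ix}-1-ix$, the definition of $\omega$ gives
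$$e^{i\delta\theta}g_\delta(\theta)=e^{i\delta\omega(\theta)}\Big(1+\sum_lp_l(\theta)\,e\big(\delta(\theta+2\pi l-\omega(\theta))\big)\Big).$$
The sum and its $\theta$-derivative are $O(\delta^2)$ on $[1,2]$. On this interval, therefore, $\mu=e^{iN\omega}a_N$ with $c\le|a_N|\le1$ and $|a_N'|\le C$.

By (6), $\omega''$ is bounded away from zero on $[1,2]$. Van der Corput's second-derivative estimate then gives $\big|\int_1^2\mu e^{-in\theta}d\theta\big|\le CN^{-1/2}$, uniformly in $n$. Consequently
$$c\le\int_1^2|\mu|^2d\theta=\sum_n\overline{\mu_n}\int_1^2\mu e^{-in\theta}d\theta\le CN^{-1/2}\sum_n|\mu_n|,$$
which is the lower bound. ∎

## 6. CONCLUSIONS

The energy inequality for cubic splines does not keep a repeatedly aligned series close to its source. Arbitrarily small jitter realizes every strict energy contraction with positive determinant. Evenly spaced refinement approximates every filter of gain at most one. These are worst-case statements about chosen grids, and (2) bounds the distortion caused by short chains. A platform that forwards a series through many models can avoid the accumulation by aligning each target directly from the original data.

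Two questions remain open. We have not characterized the time-varying maps that evenly spaced chains can approximate, and Section 4.5 shows that energy is not the only constraint on them. We also have no quantitative bound on the chain length required in Theorem 4.1.
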